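# Prosumer Markets without Welfare Loss or Subsidy: Backward-Sloping Scalar Bids and Their Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a peer-to-peer market every prosumer may buy or sell, and a simple design asks each of the $N$ prosumers for one number. The bid function of Alawad, Zaman, Alshehri and Başar has an unusual feature: near zero trade, the requested quantity rises with the price. In this paper, we ask whether this backward slope is a defect or a necessity. Call a scalar mechanism *admissible* if its Nash equilibria are efficient, individually rational and free of deficit. Under a lower bound on the curvature of the utilities, a change of payments makes their bids admissible, with an exactly balanced budget for $N\ge3$. Conversely, suppose a mechanism is admissible on a rich class of utilities and has a smooth, nondegenerate no-trade equilibrium. If it clears identical bid functions at its marginal price, they must slope backward there. Moreover, that equilibrium is unstable for some utilities whenever the mechanism clears any bid functions at its marginal price, treats $N-1$ prosumers alike, or balances the budget among three prosumers. These limits are sharp. Given a curvature bound, we construct for every $N\ge3$ an admissible scalar mechanism that treats $N-2$ prosumers alike and is exactly balanced for $N\ge4$. Best responses taken one at a time converge in it from every starting point, in every order in which all prosumers keep moving. Finally, a case study illustrates both constructions.

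## I. Introduction

Mechanisms for a divisible resource are judged by the welfare they attain, the money they need or retain, and the communication they require. Proportional allocation [1] uses one number per agent and loses at most 25% of the welfare when agents are strategic [2]. This loss can be removed without enlarging the bids, by charging each agent the integral of a marginal price [3]–[5].

The resulting payments generally do not add up to zero. Rebates that preserve voluntary participation were optimized in [6], which obtained approximate budget balance. Exact balance with scalar messages is known for public goods [7] and for sharing a polynomial cost [8]. In an exchange among prosumers, however, the operator has nothing to sell and every participant can decline to trade. The first difficulty is then to avoid a deficit.

### A. Bidding strategy: the direction of the slope

Scalar-parameterized supply functions were analyzed in [9] and extended to two-sided markets in [10], in both cases with a bounded welfare loss. In the scalar double auction studied in [11], strategic bidding eliminates trade altogether. In all of these designs, a higher price calls forth more supply and less demand.

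The prosumer bid $q_i=d_{min}+\theta_i/p$ of [12] is different. When $q_i<d_{min}$, a higher price means a larger purchase or a smaller sale. Its authors point out this anomaly and go on to study the welfare loss under a uniform price. To our knowledge, it has not been asked whether the backward slope achieves anything that the usual slope cannot.

### B. Implementation: message size and stability

Hurwicz [13] showed that, on broad classes of preferences and under a continuity condition, efficient and individually rational Nash outcomes must include the Walrasian ones. Reichelstein and Reiter [14] showed that smooth Nash implementation of Walrasian outcomes, with one good besides money, takes more than one number per agent on average. Jordan [15] found an obstruction to stable Walrasian implementation for general preferences. The closest work is that of Healy and Mathevet [16]. They show that one-dimensional messages cannot implement Walrasian or Lindahl outcomes with contractive best responses. Under curvature bounds, they obtain stability and budget balance by adding message dimensions.

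### C. Design question and results

We ask whether a scalar market for prosumers must slope backward, and what follows if it must. There are four results.

- Under a curvature condition, the bids of [12] with new payments give a unique equilibrium that is efficient, individually rational and free of deficit (Theorem 1).
- At a regular no-trade equilibrium, these three properties on a rich class of utilities force a reversed price impact (Theorem 2).
- Under the same hypotheses, they rule out stability for symmetric designs and for function bidding (Theorem 3).
- Given a curvature bound, special roles for two prosumers restore global stability with no extra message (Theorem 4).

Consider mechanisms that have the three properties on a rich class and have a regular no-trade equilibrium. The results determine exactly for which market sizes they exist:

| | No deficit | Balanced budget |
|---|---|---|
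| Unique equilibrium | $N\ge2$ | $N\ge3$ |
| Unique and stable equilibrium | $N\ge3$ | $N\ge4$ |

Theorem 4 reaches the competitive quantities exactly, with fewer message dimensions than in [14] and [16]. There is no conflict with those papers, because its payments are not exactly competitive, although they can be made arbitrarily close.

Section II sets up the model. Sections III, IV and V give the efficient payments, the impossibility results and the stable mechanism. Section VI is a case study, and Section VII concludes. All proofs are in the appendices.

## II. Bidding Mechanism and Market Model

There are $N\ge2$ prosumers. Prosumer $i$ trades $q_i$, which is positive for a purchase, and can supply at most $s>0$. No feasible purchase exceeds $(N-1)s$, so we define its utility/cost function $S_i$ on $I=[-s,Ns]$ and set $S_i=-\infty$ elsewhere. Let $H=\{q\in\mathbb R^N:\sum_iq_i=0\}$. An allocation is *efficient* if it maximizes $\sum_iS_i(q_i)$ over $H\cap I^N$. The following is assumed throughout.

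**Assumption 1.** Each $S_i$ is $C^2$ on $I$, with $S_i'>0$ and $S_i''<0$.

The efficient allocation $q^*$ is then unique. Define the price-taking demands

$$f_i(\mu)=\arg\max_{z\in I}\{S_i(z)-\mu z\},\qquad F=\sum_if_i .$$

The function $F$ is continuous and nonincreasing, and it takes both signs. Any zero $\mu$ of $F$ satisfies $f(\mu)=q^*$. Some $q_i^*$ is nonnegative and hence interior to $I$, which forces $\mu=S_i'(q_i^*)$. So $F$ has exactly one zero, the competitive price $\mu^*>0$.

A *scalar mechanism* consists of an open set $\Theta\subseteq\mathbb R^N$ of bid profiles, an allocation rule $q:\Theta\to H$, and payments $t:\Theta\to\mathbb R^N$. Prosumer $i$ has payoff $S_i(q_i(\theta))-t_i(\theta)$. An *equilibrium* is a profile with $q(\theta)\in I^N$ at which nobody gains from a unilateral deviation within $\Theta$. As in [12], a deviating prosumer has to respect only its own capacity.

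The mechanism is *admissible* on a class $\mathcal U$ of utility profiles if every equilibrium, for every $S\in\mathcal U$, satisfies

$$q=q^*,\qquad S_i(q_i)-t_i\ge S_i(0)\ \text{ for all } i,\qquad \sum_it_i\ge0 .$$

It is *balanced* if the last inequality is always an equality.

Let $B_i(\theta)$ be the best response of prosumer $i$ to $\theta_{-i}$. Bids are adjusted by

$$\theta_i(n+1)=\theta_i(n)+\alpha_i(n)\big[B_i(\theta(n))-\theta_i(n)\big],\qquad \alpha_i(n)\ge0,\quad\sum_i\alpha_i(n)\le1. \tag{1}$$

The schedule $\alpha$ is *fair* if $\sum_n\alpha_i(n)=\infty$ for every $i$. This covers exact best responses taken one at a time in any order, as well as damped simultaneous moves at unequal speeds.

An equilibrium is *stable* if it is Lyapunov stable under every schedule and attracts every initial profile under every fair schedule. It is *unstable* if, for some constant positive weights, the map (1) is $C^1$ near it and its Jacobian has an eigenvalue of modulus greater than one. By the linearization principle, an unstable equilibrium is not even locally Lyapunov stable.

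## III. Backward-Sloping Bids and Efficient Equilibrium

Fix $d>0$ and let $D=(N-1)d$. We keep the bids and the clearing rule of [12]:

$$q_i=d+\frac{\theta_i}{p},\qquad p=-\frac{\bar\theta}{d},\qquad \Theta=\{\theta:\bar\theta<0\}, \tag{2}$$

where $\bar\theta$ is the mean bid. In [12] the offset $d$ is the inelastic demand $d_{min}$, but the operator may choose another value.

Let $\bar\theta_{-i}$ be the mean of the other bids, and let $p_{-i}=-\bar\theta_{-i}/d$. We replace the payment $pq_i$ by

$$t_i=p_{-i}\,p\,q_i-h_i,\qquad h_i=\frac{1}{N(N-2)d}\sum_{j\ne i}(\theta_j-\bar\theta_{-i})^2, \tag{3}$$

with $h_i=0$ if $N=2$. The first term integrates a marginal price, here $p^2$, in the manner of [3]–[5]. The variance rebate is borrowed from [7].

**Assumption 2.** We have $s<D$, and $(D+z)S_i''(z)+2S_i'(z)<0$ for all $z\in I$ and all $i$.

Every profile satisfying Assumption 1 meets this condition once $d$ is large enough.

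**Theorem 1.** *Under Assumptions 1 and 2, the mechanism (2)–(3) has the unique equilibrium $\theta_i=\sqrt{\mu^*}\,(q_i^*-d)$, and it is admissible. At every bid profile, $\sum_it_i\ge0$ if $N=2$ and $\sum_it_i=0$ if $N\ge3$.*

Appendix A contains the proof. Because of the backward slope, a prosumer who buys more lowers the marginal price. Buyers therefore pay more than that price on average, and sellers receive less. The operator is left with a surplus, which it can return without driving anyone away.

## IV. Necessity of the Backward Slope and Instability

We now consider arbitrary scalar mechanisms. A class $\mathcal U$ is *rich* if each $S\in\mathcal U$ has a $\delta>0$ with the following property: $(S_i+\psi_i)_i\in\mathcal U$ whenever the $\psi_i$ are concave and $C^2$ with $|\psi_i'|\le\delta$ on $I$. The class defined by Assumption 2 is rich. So is the class defined by $S_i''\le-\kappa$.

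An equilibrium $\theta^0$ with $q(\theta^0)=0$ is a *regular no-trade equilibrium* if it satisfies two conditions.

**(R1)** The maps $q$ and $t$ are $C^2$. For $\theta_{-i}$ near $\theta^0_{-i}$, prosumer $i$ obtains each $z\in I$ by exactly one bid, and this bid is a $C^2$ function of $(z,\theta_{-i})$.

Write $\tau_i(z,\theta_{-i})$ for the payment at that bid. The *marginal price* and the *price impact* of prosumer $i$ are

$$P_i(\theta)=\partial_z\tau_i(q_i(\theta),\theta_{-i}),\qquad \lambda_i=\partial_z^2\tau_i(0,\theta^0_{-i}).$$

**(R2)** The derivative of $\theta\mapsto(q,P_1,\dots,P_N)$ at $\theta^0$ is injective.

Condition (R2) says that no direction in the bid space is redundant. Both of our mechanisms are regular at every no-trade equilibrium.

We will see that admissibility makes all the $P_i$ equal to one function $P$ near $\theta^0$. The mechanism uses *function bidding* if $q_i(\theta)=Q_i(\theta_i,P(\theta))$ near $\theta^0$ for some $C^1$ functions $Q_i$. Their *slopes* are $\gamma_i=\partial Q_i/\partial P$, evaluated at $\theta^0$.

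**Theorem 2.** *Let a scalar mechanism be admissible on a rich class $\mathcal U$, and let $\theta^0$ be a regular no-trade equilibrium for some profile in $\mathcal U$. Then the marginal prices coincide near $\theta^0$, the vector $\lambda$ is nonzero, and*

$$\sum_i\lambda_iz_i^2\le0\qquad\text{for all }z\in H. \tag{4}$$

*Moreover:*

*(a) At most one $\lambda_i$ is positive and at least one is negative. The profile $\theta^0$ can be an equilibrium only for utilities with $S_i''(0)\le\lambda_i$ for all $i$.*

*(b) If the mechanism uses function bidding with equal slopes, that slope is strictly positive.*

*(c) If $N=2$, the mechanism is not balanced.*

Appendix B contains the proof. By part (b), no payment rule can make identical bid functions with the usual slope admissible. Part (a) explains why our positive results assume a curvature bound.

The backward slope has a cost. Take identical prosumers with equal bids in (2)–(3), and suppose that $p^2<\mu^*$. Each of them wants to buy and raises its bid. With equal weights in (1), the bids stay equal, nobody trades, and $p$ falls further. Under Assumption 2, the same happens in the uniform-price game of [12] when $p<\mu^*$.

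To see how general this is, let $A_{ij}=\partial_jq_i/\partial_jq_j$ at $\theta^0$. This is the change in the trade of $i$ when $j$ buys one more unit. Let $v_i$ be the principal minor of $A$ obtained by deleting row and column $i$.

**Lemma 1.** *Under the hypotheses of Theorem 2, suppose that $\theta^0$ is not an unstable equilibrium for any profile in $\mathcal U$. Then all principal minors of $A$ are nonnegative, and*

$$\sum_i\lambda_iv_i>0. \tag{5}$$

Appendix C contains the proof. The budget thus requires the price impacts to be negative in the sense of (4), while stability requires them to be positive in the sense of (5).

Call a set of prosumers *interchangeable* if their bids at $\theta^0$ are equal, and permuting their bids permutes their outcomes without changing anyone else's.

**Theorem 3.** *Under the hypotheses of Theorem 2, $\theta^0$ is an unstable equilibrium for some profile in $\mathcal U$ in each of the following cases:*

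*(a) some $N-1$ prosumers are interchangeable, which always holds if $N=2$;*

*(b) the mechanism uses function bidding, even with a different function for each prosumer;*

*(c) $N=3$ and the mechanism is balanced.*

Appendix D contains the proof. Suppose an anonymous mechanism has a unique equilibrium for a profile of identical utilities. That equilibrium has equal bids and no trade, so case (a) applies whenever it is regular.

## V. Asymmetric Roles and Stable Equilibrium

By Theorem 3, a stable design must give up function bidding and single out at least two prosumers. We now show that two are enough.

Let $N\ge3$, $m=N-2$ and $\mathcal J=\{3,\dots,N\}$. For $\theta\in\Theta=\mathbb R^N$ and $j\in\mathcal J$, put

$$\nu=\frac1{32m(m+1)},\qquad x=\theta_1-\theta_2,\qquad \phi_j=\theta_j-\nu\theta_2,\qquad \Phi=\sum_{j\in\mathcal J}\phi_j .$$

Given a parameter $\epsilon>0$, the allocation and the price are

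$$q_1=2(x-\Phi),\qquad q_2=-x,\qquad q_j=\phi_j-\frac{x-\Phi}{m}, \tag{6}$$

$$P=\epsilon\Big(14\theta_1-13\theta_2-16(m+1)\sum_{j\in\mathcal J}\theta_j\Big). \tag{7}$$

Let $\ell_1=7$, $\ell_2=-13$ and $\ell_j=-16m$. The payments are

$$t_i=Pq_i-\frac\epsilon2\,\ell_iq_i^2-h_i, \tag{8}$$

$$h_1=10\epsilon\Phi^2,\qquad h_2=0,\qquad h_j=\frac{\epsilon}{2m(m-1)}\sum_{k\in\mathcal J\setminus\{j\}}(x-4m\phi_k)^2, \tag{9}$$

with $h_3=0$ if $N=3$.

The price impacts are $\epsilon\ell_i$, so only prosumer 1 moves the price in the usual direction. A unit purchase by prosumer 2 makes prosumer 1 sell almost two units. Prosumer 1 therefore makes larger corrections, which gives it enough weight in (5) without violating (4).

Let $a^i=\partial_iq/\partial_iq_i$, and define $\Pi_iy=y-y_ia^i$. At a fixed price, $\Pi_i$ describes how a move by prosumer $i$ changes the vector $y$ of unmet demands. We write $\mathbf e_i$ for the coordinate vectors.

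**Lemma 2.** *For the allocation rule (6):*

*(a) There is a compact convex set $\mathcal C\subset\{y:\sum_iy_i=1,\ y_1\ge0\}$ that contains $\mathbf e_1$ and is invariant under every $\Pi_i$.*

*(b) There is a norm on $H$ with $\|\Pi_iy\|_*\le\|y\|_*-|y_i|$ for all $y\in H$ and all $i$.*

Appendix E contains the proof. Norms of this kind are familiar from the theory of paracontracting matrices [17]. We can now state the main result.

**Theorem 4.** *For each $N\ge3$ there are constants $\epsilon_N,C_N>0$ with the following property. Let Assumption 1 hold, let $S_i''\le-\kappa<0$ on $I$ for all $i$, and let $0<\epsilon\le\epsilon_N\kappa$. Then the mechanism (6)–(9) satisfies:*

*(a) It is admissible and has a unique equilibrium $\theta^*$. There, $P=\mu^*$ and $|t_i-\mu^*q_i^*|\le C_N\epsilon\|q^*\|^2$.*

*(b) At every bid profile, $\sum_it_i\ge0$ if $N=3$ and $\sum_it_i=0$ if $N\ge4$.*

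*(c) For every initial profile and every schedule in (1),*

$$\sum_{n\ge0}\|\theta(n+1)-\theta(n)\|\le C_N\|\theta(0)-\theta^*\|. \tag{10}$$

*If the schedule is fair, then $\theta(n)\to\theta^*$. In particular, $\theta^*$ is stable.*

Appendix F contains the proof. The theorem needs no upper bound on curvature and no bound on how long a prosumer waits between moves. Capacities may bind. The prosumers in $\mathcal J$ are treated alike, so the numbers $N-1$ and $3$ in Theorem 3 cannot be improved.

## VI. Case Study

The experiments in [12] use $N=11$ and $S_i(z)=e^{-\beta_i/5}-e^{-\beta_iz/(5d_{min})}$. For these utilities, Assumption 2 reads

$$\beta_i(10d-s)>10\,d_{min}.$$

In their first experiment, $d_{min}=4$, $s\le3$ and $\beta_i\ge2$. The condition holds with the original offset $d=d_{min}$, so the payments (3) remove the welfare loss entirely. In their second experiment, $d_{min}=1$, $s\le4.5$ and $\beta_i\ge0.6$, and they report a growing loss with no guarantee of an equilibrium. The offset $d=3$ satisfies the condition over this whole range, and Theorem 1 again gives zero loss.

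To compare our two mechanisms, take $N=4$, $s=4$ and $S_i(z)=c_iz-z^2/2$ with $c=(28,24,23,25)$. Then $\mu^*=25$ and $q^*=(3,-1,-2,0)$. Assumption 2 holds with $d=25$. The equilibrium payments differ from the competitive ones by the following amounts.

| $t_i-\mu^*q_i^*$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| Mechanism (2)–(3) | $2.75$ | $-1.25$ | $0.25$ | $-1.75$ |
| Mechanism (6)–(9) | $-34\epsilon$ | $6.5\epsilon$ | $57.75\epsilon$ | $-30.25\epsilon$ |

Both rows sum to zero. In the second row, the effect of the unequal roles on the payments vanishes with $\epsilon$.

## VII. Conclusion and Future Directions

Under the richness and regularity conditions of Section IV, identical scalar bid functions must slope backward if the market is to be efficient, voluntary and free of deficit. Given enough curvature, the backward-sloping bids of [12] achieve these goals. No regular function-bidding design achieves them with stable bidding. A scalar mechanism with two distinguished prosumers does, and it balances the budget from four prosumers on.

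The results have limits. They concern pure Nash equilibria, and both constructions need a known curvature bound. Marginal prices are uniform, but average prices are not. The process (1) excludes undamped simultaneous moves, so Theorem 4 does not assert a contraction in the sense of [16]. Intermediate bids may also push another prosumer beyond its capacity, so the process should run before delivery. Future work could seek feasibility at every step, the best convergence rate, and an extension to transmission networks.

## Appendix A: Proof of Theorem 1

**Best responses.** Let $W_i=-\sum_{j\ne i}\theta_j=Dp_{-i}$. From (2),

$$p\,(D+q_i)=W_i .$$

Consider a profile with $q\in I^N$. Since $s<D$, we have $W_i>0$. Prosumer $i$ can then obtain any $z\in I$, by the unique bid $(z-d)W_i/(D+z)$. It pays

$$\tau_i(z)=W_i^2\Big(\frac1D-\frac1{D+z}\Big)-h_i ,$$

where $h_i$ does not depend on its bid.

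The derivative of $S_i-\tau_i$ has the sign of $(D+z)^2S_i'(z)-W_i^2$. This expression is strictly decreasing by Assumption 2. So the first-order condition, with the usual inequalities at the ends of $I$, is necessary and sufficient for a best response. Since $\tau_i'(q_i)=p^2$, that condition is $q_i=f_i(p^2)$.

**Equilibrium.** A profile is therefore an equilibrium exactly when $q=f(p^2)$. As $q\in H$, this means $p^2=\mu^*$ and $q=q^*$. By (2), the stated bids are the only ones with this outcome. The choice $z=0$ gives $S_i(0)+h_i\ge S_i(0)$, which proves individual rationality.

**Budget.** Let $V=\sum_i(\theta_i-\bar\theta)^2$. We have $pq_i=\theta_i-\bar\theta$ and $p_{-i}=p+(\theta_i-\bar\theta)/D$. Hence $\sum_ip_{-i}pq_i=V/D\ge0$. Also,

$$\sum_{j\ne i}(\theta_j-\bar\theta_{-i})^2=V-\frac N{N-1}(\theta_i-\bar\theta)^2 .$$

Summing over $i$ gives $N(N-2)V/(N-1)$. So $\sum_ih_i=V/D$ when $N\ge3$. ∎

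## Appendix B: Proof of Theorem 2

By (R1), $\partial_iq_i(\theta^0)\ne0$. Translate and rescale each bid so that $\theta^0=0$ and $\partial_iq_i(0)=1$. This leaves $A$, $\lambda$ and the form of (1) unchanged. Now $A$ is the Jacobian of $q$ at $0$.

**Nearby profiles are equilibria.** Let $0$ be an equilibrium for $S\in\mathcal U$, and take $\delta$ from the definition of richness. For $K>0$, set

$$S_i^K(z)=S_i(z)-\frac{\delta}{2K}\log\cosh(Kz). \tag{11}$$

The added term is concave with slope at most $\delta/2$ in absolute value, so $S^K\in\mathcal U$. The function $S_i^K-\tau_i(\cdot,0)$ has its unique maximum on $I$ at $0$, with a negative second derivative there. Hence there is an interval $I_0$ around $0$ with the following property. Every function sufficiently close to it in $C^2(I)$ is strictly concave on $I_0$ and attains its maximum over $I$ only in the interior of $I_0$.

Given $\theta$ near $0$, add to $S_i^K$ a linear term with slope $P_i(\theta)-(S_i^K)'(q_i(\theta))$. This slope tends to zero as $\theta\to0$, so the new profile lies in $\mathcal U$. The point $q_i(\theta)\in I_0$ is a critical point of the new payoff against $\theta_{-i}$, and hence its maximizer.

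Thus every $\theta$ near $0$ is an equilibrium for some profile in $\mathcal U$. Admissibility then has three consequences near $0$:

- All the $P_i$ equal one function $P$, since marginal utilities agree at an interior efficient allocation.
- $\sum_it_i\ge0$, with equality if the mechanism is balanced.
- $h_i(\theta_{-i}):=-\tau_i(0,\theta_{-i})\ge0$, by individual rationality at the profile where $i$ does not trade.

**Rank.** We have $\partial_iP(0)=\partial_iP_i(0)=\lambda_i$. By (R2), $\ker A\cap\ker\lambda^\top=\{0\}$. The columns of $A$ lie in $H$, so $A$ has rank $N-1$ and range $H$, and $\lambda\ne0$. Each row of the adjugate of $A$ annihilates $H$, and the diagonal of the adjugate is $v$. Therefore

$$\operatorname{adj}A=v\mathbf 1^\top,\qquad v\ne0,\qquad Av=0,\qquad \lambda^\top v\ne0. \tag{12}$$

**Second-order budget.** Taylor's formula for $\tau_i(\cdot,\theta_{-i})$ gives

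$$t_i=Pq_i-\tfrac12\lambda_iq_i^2-h_i+o(\|\theta\|^2).$$

The terms $Pq_i$ sum to zero. At $\theta=0$, the inequalities $\sum_it_i\ge0$ and $h_i\ge0$ force $h_i(0)=0$. So $0$ minimizes $h_i$. Its Hessian $R_i$, taken in all $N$ variables, is positive semidefinite and satisfies $R_i\mathbf e_i=0$. Comparing second-order terms, we obtain for all $\theta\in\mathbb R^N$

$$-\sum_i\lambda_i(A\theta)_i^2\ \ge\ \sum_i\theta^\top R_i\theta\ \ge\ 0. \tag{13}$$

The first inequality is an equality if the mechanism is balanced. Since $A$ has range $H$, (4) follows. Taking $\theta=v$ also shows that $R_iv=0$.

**Consequences.** (a) Taking $z=\mathbf e_i-\mathbf e_j$ in (4) gives $\lambda_i+\lambda_j\le0$ for $i\ne j$. Together with $\lambda\ne0$, this gives the claim about signs. The inequality $S_i''(0)\le\lambda_i$ is the second-order condition for a best response.

(b) Under function bidding, $A_{ij}=\gamma_i\lambda_j$ for $i\ne j$. Column $j$ sums to zero, so

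$$1+\lambda_j\sum_{i\ne j}\gamma_i=0. \tag{14}$$

If all slopes equal $\gamma$, then every $\lambda_j$ equals $-1/((N-1)\gamma)$. By (a), $\gamma>0$.

(c) If $N=2$, then $v=(1,1)$. Each $R_i$ annihilates both $\mathbf e_i$ and $v$, so it vanishes. Equality in (13) would give $\lambda_1+\lambda_2=0$, contrary to (12). ∎

## Appendix C: Proof of Lemma 1

We use the normalization of Appendix B and the profile (11). Put $u_i=-1/(S_i^K)''(0)>0$. Then $1+u_i\lambda_i>0$ by the strict second-order condition, and $u\to0$ as $K\to\infty$.

Near $0$, the best response is unique and solves $(S_i^K)'(q_i)=P$. It is $C^1$ by the implicit function theorem. For constant weights, the Jacobian of (1) at $0$ is

$$\mathrm{Id}-\operatorname{diag}\Big(\frac{\alpha_i}{1+u_i\lambda_i}\Big)\,(A+u\lambda^\top).$$

Suppose that the principal minor of $A+u\lambda^\top$ on an index set $J$ is negative. Choose $\alpha_i=1/(2N)$ on $J$ and $\alpha_i=0$ elsewhere. A real matrix with negative determinant has a negative eigenvalue, so the Jacobian has an eigenvalue greater than one. An eigenvalue of modulus greater than one remains when the zero weights are made small and positive. Then $\theta^0$ is unstable, contrary to the hypothesis.

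So all principal minors of $A+u\lambda^\top$ are nonnegative. Letting $K\to\infty$ gives the claim for $A$. Finally, by (12),

$$0\le\det(A+u\lambda^\top)=\lambda^\top(\operatorname{adj}A)\,u=(\lambda^\top v)\sum_iu_i .$$

Since $\lambda^\top v\ne0$, this proves (5). ∎

## Appendix D: Proof of Theorem 3

Suppose that the conclusion fails. By Lemma 1, the principal minors of $A$ are nonnegative, so $v\ge0$, and $\lambda^\top v>0$. Hence some $\lambda_i$ is positive. Since $\lambda_i+\lambda_j\le0$, all the others are negative.

**Case (a).** If $N=2$, then $\lambda^\top v=\lambda_1+\lambda_2\le0$, a contradiction.

Let $N\ge3$, and let prosumers $2,\dots,N$ be interchangeable. They have equal $\lambda_j$ and equal $v_j$, so the positive impact is $\lambda_1$. By symmetry, $A_{j1}=-1/(N-1)$ and $A_{1j}=-b$ for all $j\ge2$ and some $b$. The minor on $\{1,2\}$ gives $b\le N-1$. The first row of $Av=0$ then gives $v_1=(N-1)bv_2\le(N-1)^2v_2$. Therefore

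$$\lambda^\top v\le v_2\big[(N-1)^2\lambda_1+(N-1)\lambda_2\big]\le0,$$

where the last step is (4) at $z=(N-1,-1,\dots,-1)$. This is a contradiction.

**Case (b).** Label the prosumers so that $\lambda_1>0$, and put $\Gamma=\sum_i\gamma_i$. By (14), $1/\lambda_j=\gamma_j-\Gamma$ for all $j$. Hence $\sum_j1/\lambda_j=-(N-1)\Gamma$.

Apply (4) with $z_j=1/\lambda_j$ for $j\ge2$ and $z_1=-\sum_{j\ge2}1/\lambda_j>0$. This gives $\lambda_1z_1^2\le z_1$, which means $\sum_j1/\lambda_j\ge0$. So $\Gamma\le0$ and $\gamma_2=\Gamma+1/\lambda_2<0$.

The second row of $Av=0$ reads $v_2+\gamma_2(\lambda^\top v-\lambda_2v_2)=0$. Since $1-\gamma_2\lambda_2=-\Gamma\lambda_2$, it becomes

$$\Gamma\lambda_2v_2=\gamma_2\,\lambda^\top v .$$

The left side is nonnegative and the right side is negative, a contradiction.

**Case (c).** Let $a^i$ be the columns of $A$. Because $R_iv=R_i\mathbf e_i=0$, the form $\theta^\top R_i\theta$ is a positive semidefinite form in $z=A\theta$ that vanishes at $a^i$.

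For each cyclic ordering $(i,j,k)$ of $(1,2,3)$, put $g^i=\mathbf e_j-A_{ji}\mathbf e_i$. This vector defines a nonzero linear form on the plane $H$, and $g^i\cdot a^i=0$. So $\theta^\top R_i\theta=r_i(g^i\cdot z)^2$ for some $r_i\ge0$. Equality in (13) says that the symmetric matrix

$$E=\operatorname{diag}(\lambda)+\sum_ir_i\,g^i(g^i)^\top$$

vanishes on $H\times H$.

The matrix $M=A\operatorname{diag}(v)$ has zero row sums and zero column sums, so $\operatorname{tr}(EM)=0$. We have $M_{ii}=v_i$ and

$$(g^i)^\top Mg^i=(g^i\cdot a^j)\,v_j=(1-A_{ji}A_{ij})\,v_j=v_kv_j .$$

Hence $\lambda^\top v=-(r_1v_2v_3+r_2v_3v_1+r_3v_1v_2)\le0$, a contradiction. ∎

## Appendix E: Proof of Lemma 2

Differentiating (6) gives

$$a^1=\Big(1,-\frac12,-\frac1{2m},\dots,-\frac1{2m}\Big),\qquad a^2=\Big(-2(1-m\nu),\,1,\,\frac1m-2\nu,\dots,\frac1m-2\nu\Big).$$

For $j\in\mathcal J$, the entries of $a^j$ are $a^j_1=-2m/(m+1)$, $a^j_2=0$, $a^j_j=1$, and $a^j_k=1/(m+1)$ for $k\in\mathcal J\setminus\{j\}$.

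Change coordinates to

$$\xi_1=\frac{y_1}2,\qquad\xi_2=y_2,\qquad\xi_j=y_j+\frac{y_1}{2m}\quad(j\in\mathcal J),$$

so that $\sum_i\xi_i=\sum_iy_i$. In these coordinates every $\Pi_i$ is a column-stochastic matrix:

- $\Pi_1$ moves all of $\xi_1$ to coordinate 2.
- $\Pi_2$ moves the fraction $\nu$ of $\xi_2$ to each $j\in\mathcal J$, and the remaining fraction $1-m\nu\ge\nu$ to coordinate 1.
- $\Pi_j$ replaces $(\xi_1,\xi_j)$ by $(\xi_1+\xi_j)\big(\frac m{m+1},\frac1{m+1}\big)$.

**Part (a).** Take $\mathcal C=\{y:\xi\ge0,\ \sum_i\xi_i=1\}$. This set is invariant, it contains $y=\mathbf e_1$, and $y_1=2\xi_1\ge0$ on it.

**Part (b).** Define

$$n_1=\sum_k|\xi_k|,\qquad n_2=\sum_{k\ne2}|\xi_k|,\qquad n_3=\sum_{j\in\mathcal J}|y_j| .$$

For $y\in H$, the change in each of these under $\Pi_i$ is at most $|y_i|$ times the corresponding entry below.

| | $n_1$ | $n_2$ | $n_3$ |
|---|---|---|---|
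| $\Pi_1$ | $0$ | $-1/2$ | $1/2$ |
| $\Pi_2$ | $-2\nu$ | $1$ | $1$ |
| $\Pi_j$ | $0$ | $0$ | $-2/(m+1)$ |

Every entry except $-2\nu$ follows from the triangle inequality and the descriptions above.

For that entry, we may assume $\xi_2>0$ by changing the sign of $y$. Since $\sum_k\xi_k=0$, the negative parts $\xi_k^-$ add up to at least $\xi_2$. Each coordinate $k\ne2$ receives at least $\nu\xi_2$. So $n_1$ falls by at least $2\sum_{k\ne2}\min(\xi_k^-,\nu\xi_2)\ge2\nu\xi_2$.

The table shows that

$$\|y\|_*=\frac{m+4}{2\nu}\,n_1+\frac{m+5}2\,n_2+\frac{m+1}2\,n_3$$

has the required property. ∎

## Appendix F: Proof of Theorem 4

Dividing all utilities and payments by $\kappa$, we may take $\kappa=1$. Each $f_i$ is then 1-Lipschitz. We assume $16m\epsilon\le1/2$ and reduce $\epsilon_N$ finitely many times below. Constants in $O(\cdot)$ depend only on $N$.

**Budget.** Expanding (6) gives

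$$-\sum_i\ell_iq_i^2=x^2-8x\Phi+20\Phi^2+16m\sum_{j\in\mathcal J}\phi_j^2=20\Phi^2+\frac1m\sum_{j\in\mathcal J}(x-4m\phi_j)^2 .$$

By (8) and (9), $\sum_it_i=0$ for $m\ge2$, and $\sum_it_i=\frac\epsilon2(x-4\phi_3)^2$ for $m=1$. This proves (b).

**Equilibrium.** Let $L(y)=8(m+1)y_1+(16m+\frac52)y_2$. Substitution in (6) and (7) shows that

$$P=\epsilon\big(\tfrac12\theta_1+L(q)\big),\qquad \ell_1=\tfrac14+L(a^1),\qquad\ell_i=L(a^i)\quad(i\ne1). \tag{15}$$

The allocation determines $x$ and the $\phi_j$, and $P$ then determines $\theta_1$. So $\theta\mapsto(q,P)$ is a linear bijection onto $H\times\mathbb R$.

When prosumer $i$ changes its own trade by one unit, $P$ changes by $\epsilon\ell_i$. Thus $P-\epsilon\ell_iq_i$ does not depend on $\theta_i$, and neither does $h_i\ge0$. The payment for a trade $z$ is

$$(P-\epsilon\ell_iq_i)\,z+\tfrac\epsilon2\ell_iz^2-h_i .$$

The payoff is therefore strictly concave in $z\in I$. The best response is unique, and it changes $q_i$ by the amount $b_i$ characterized by

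$$q_i+b_i=f_i(P+\epsilon\ell_ib_i). \tag{16}$$

So $\theta$ is an equilibrium exactly when $q=f(P)$, that is, when $(q,P)=(q^*,\mu^*)$. The choice $z=0$ gives individual rationality. Finally, $t_i-Pq_i$ is $\epsilon$ times a fixed quadratic form in $q$. This proves (a).

**One step of the adjustment.** A superscript $+$ denotes the value after one step of (1). Put

$$y=f(P)-q,\qquad\sigma=\sum_iy_i=F(P),\qquad\Pi=\Big(1-\sum_i\alpha_i\Big)\mathrm{Id}+\sum_i\alpha_i\Pi_i .$$

For any vector $z$, write $\rho(z)=\sum_i\alpha_i|z_i|$. By (16), $|b_i-y_i|\le\epsilon|\ell_i||b_i|$, so $b_i=y_i+O(\epsilon|y_i|)$. The step changes $q$ by $\sum_i\alpha_ib_ia^i$ and $P$ by $\epsilon\sum_i\alpha_i\ell_ib_i$. Hence

$$P^+-P=\epsilon\sum_i\alpha_i\ell_iy_i+O(\epsilon^2\rho(y)),\qquad y^+=\Pi y+O(\epsilon\rho(y)),\qquad\sigma^+=\sigma+O(\epsilon\rho(y)). \tag{17}$$

Define an auxiliary sequence by $w(0)=\mathbf e_1$ and $w^+=\Pi w$. It stays in $\mathcal C$ by Lemma 2(a). Write $y=\sigma w+\eta$, so that $\eta\in H$. By (17), $\eta^+=\Pi\eta+O(\epsilon\rho(y))$. Lemma 2(b) and convexity of the norm give

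$$\|\eta^+\|_*\le\|\eta\|_*-\rho(\eta)+O(\epsilon\rho(y)). \tag{18}$$

**A corrected price.** The price itself often moves away from $\mu^*$, so we add a correction to it. Let

$$\chi=\frac1{4(1+\|a^1\|_*)},\qquad G(w)=L(w)-\chi\|w-\mathbf e_1\|_*,\qquad\omega=\sum_i\alpha_i\ell_iw_i+G(w^+)-G(w).$$

Both $G$ and $\omega$ are $O(1)$, because $\mathcal C$ is compact. By (15),

$$\sum_i\alpha_i\ell_iw_i=\tfrac14\alpha_1w_1-L(w^+-w).$$

For $i\ne1$ we have $\Pi_i\mathbf e_1=\mathbf e_1$. Applying Lemma 2(b) to $w-\mathbf e_1$ and using $w_1\ge0$, we get

$$\|w^+-\mathbf e_1\|_*\le\|w-\mathbf e_1\|_*-\sum_{i\ne1}\alpha_i|w_i|+\|a^1\|_*\,\alpha_1w_1 .$$

Since $\frac14-\chi\|a^1\|_*=\chi$, the last two displays give

$$\omega\ge\chi\rho(w). \tag{19}$$

Define the corrected price error $r=P-\mu^*+\epsilon\sigma G(w)$. By (17),

$$r^+=r+\epsilon\sigma\omega+\epsilon\sum_i\alpha_i\ell_i\eta_i+O(\epsilon^2\rho(y)).$$

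The function $F$ is nonincreasing and $N$-Lipschitz, with $F(\mu^*)=0$. So $\sigma=-U(P-\mu^*)$ for some $U\in[0,N]$, and

$$r=(P-\mu^*)\big[1-\epsilon UG(w)\big],\qquad r+\epsilon\sigma\omega=(P-\mu^*)\big[1-\epsilon U(G(w)+\omega)\big].$$

For small $\epsilon_N$, both brackets are positive. Hence $|r+\epsilon\sigma\omega|=|r|-\epsilon|\sigma|\omega$. Using (19) and $|\ell_i|\le16m$, we obtain

$$\frac{|r^+|}\epsilon\le\frac{|r|}\epsilon-\chi|\sigma|\rho(w)+16m\,\rho(\eta)+O(\epsilon\rho(y)). \tag{20}$$

**Convergence.** Let $V=|r|/\epsilon+(16m+\chi)\|\eta\|_*$. We have $\rho(y)\le|\sigma|\rho(w)+\rho(\eta)$. For small $\epsilon_N$, (18) and (20) therefore give

$$V^+\le V-\chi\rho(y)+O(\epsilon\rho(y))\le V-\frac\chi2\,\rho(y).$$

Since $V\ge0$, summing over the steps yields

$$\sum_n\sum_i\alpha_i(n)\,|y_i(n)|\le\frac2\chi\,V(0). \tag{21}$$

At the initial profile, $P-\mu^*=O(\epsilon\|\theta(0)-\theta^*\|)$ and $y=O(\|\theta(0)-\theta^*\|)$. So $V(0)=O(\|\theta(0)-\theta^*\|)$. Each step of the bids has length $O(\rho(y))$, and (10) follows from (21).

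In particular, $\theta(n)$ converges, and so does $y(n)$. If the schedule is fair, (21) forces every $y_i(n)$ to tend to zero. The limit of $\theta(n)$ then satisfies $q=f(P)$, so it equals $\theta^*$. ∎
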